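# Offline Gradient Estimation with Interpolating Surrogates: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic offline black-box optimization, *Estimate-Then-Differentiate* (ETD) fits a surrogate to historical data and averages its gradient over the recorded values of an uncontrolled variable $X$. Dong et al. (2024) state that ETD is consistent when the surrogate minimizes the empirical risk. Their statement can fail for classes rich enough to interpolate noise. We settle this case for Sobolev kernels in fixed dimension. For every continuously differentiable objective, ETD with the minimum-norm interpolant is consistent *if and only if $X$ has at least three coordinates*. We determine the rate without logarithmic loss and without sample splitting. Above the threshold, consistency holds simultaneously at all late training times. Appending uninformative random coordinates to $X$ restores consistency below the threshold, and can make the interpolating estimator minimax optimal.

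## 1 Introduction

When experiments are expensive, a design often has to be chosen from measurements that already exist. A common strategy in offline black-box optimization (BBO) is to fit a flexible model and descend along its gradient. A flexible model trained to convergence reproduces the measurement noise, and differentiation amplifies that noise. This paper determines when the resulting gradient is nevertheless accurate.

**Stochastic Offline BBO.** Dong et al. (2024) consider minimizing the value function
$$\nu(\theta)=\mathbb E_X[g(\theta,X)],\qquad \theta\in\Theta,$$
where $g$ is unknown and $X\in\mathcal X$ is outside the designer's control. Their ETD method fits $\widehat g_n$ by empirical risk minimization (ERM) with the squared loss over a class $\mathcal G$. It then estimates $\eta=\nabla\nu$ by $n^{-1}\sum_i\nabla_\theta\widehat g_n(\theta,X_i)$, reusing the training data. Their Theorem 3.1 asserts that the $L^1(P_\theta)$ error tends to zero in probability whenever the domains are compact and $\mathcal G$ is a class of bounded $C^1$ functions containing $g$. It gives no rate.

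**Problem Setting.** We observe $n$ iid pairs $(\zeta_i,Y_i)$, where $\zeta_i=(\theta_i,X_i)$, $Y_i=g(\zeta_i)+\epsilon_i$, and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $\zeta_i$. Let $p\ge1$ and $q\ge1$ be the dimensions of $\theta$ and $X$, and put $d=p+q$. We assume:

> **(A1)** The law $P$ of $\zeta_i$ has a density on $\Omega=\Theta\times\mathcal X=[0,1]^d$ with values in $[c_0,C_0]\subset(0,\infty)$, and $g\in C^1(\Omega)$.

The density is unknown and need not be smooth. The recorded designs may depend on $X$.

**Motivation.** The theorem of Dong et al. needs a further hypothesis. Let $g$ be the first coordinate of $\theta$, and let $\mathcal G$ contain all smooth functions. The $X_i$ are almost surely distinct, so some smooth function of $x$ alone fits the data exactly. This ERM solution estimates $\eta$ by zero, although $|\eta|\equiv1$. The gap in their proof is the claim that bounded continuous functions form a Glivenko–Cantelli class.

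The usual repair is to require that $\mathcal G$ be compact in $C^1$. That excludes the over-parameterized models which motivate ETD. We keep an unbounded class and study the ERM solution of minimum norm, which is the one that kernel gradient descent finds.

A rough count suggests the answer. An interpolant fluctuates by about $\sigma$ over distances $h=n^{-1/d}$, so its gradient has noise of size $\sigma/h$. Averaging over $X$ combines about $h^{-q}$ such fluctuations. If they cancel like independent variables, the remaining noise is $\sigma h^{q/2-1}$. We prove that this is the exact order.

**Contributions.**

- **Interpolating Regime:** For $\sigma>0$, ETD with the minimum-norm ERM solution is ***consistent if and only if $q\ge3$***. For smooth objectives its error is then of exact order $n^{-(q-2)/(2d)}$. The error stays bounded away from zero when $q=2$ and diverges when $q=1$.
- **Entire Training Path:** For ridge regression and early stopping, we give a necessary and sufficient condition for consistency. When $q\ge3$, all late iterates are consistent at once, so ***no stopping rule is needed*** for consistency.
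- **Optimal Rates:** For $g\in C^s$ with $s>1$ and $s\ge q/2$, ETD attains the minimax rate $n^{-(s-1)/(2s+p)}$. If $2s$ is an integer, it can do so with no regularization.

## 2 Related Work

**Gradient Estimation.** Consistency of least squares derivatives under compactness is classical; see Gallant and White (1992). Stone (1982) found the minimax rates for regression derivatives. Derivatives and linear functionals of kernel ridge regression are studied by Fischer and Steinwart (2020), Liu and Li (2023), and Tuo and Zou (2024). Hou and Li (2026) obtain the optimal gradient rate $n^{-(s-1)/(2s+d)}$ for every kernel whose space is equivalent to $H^{s+d/2}$. These works concern regularized fits. ***Our bounds extend to zero regularization***, and our rate for the averaged gradient is polynomially faster than the optimal rate for the full gradient.

**Partial Means.** The function $\nu$ is a partial mean, or dose-response curve. Newey (1994) showed that averaging a kernel smoother lowers the effective dimension. Bonvini and Kennedy (2022) obtain fast rates through bias corrections that use an estimated design density. Kim and Wang (2026) avoid that density with two ridge regressions, and estimate $\nu$ optimally up to logarithms when $g$ lies in the fitted space. The benefit of averaging is therefore known. ***We show that averaging can replace regularization entirely***, even for a derivative, and identify exactly when.

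**Interpolation of Noisy Data.** Rakhlin and Zhai (2019), Buchholz (2022), Haas et al. (2023), and Karhadkar et al. (2026) prove that minimum-norm Sobolev interpolants are inconsistent predictors in various fixed-dimensional settings. Consistent interpolants can be built with bandwidths that depend on $n$ (Belkin et al., 2019; Haas et al., 2023). Our kernel is fixed. Matching estimators show that an inconsistent regression can have a consistent average (Abadie and Imbens, 2006), and Shen et al. (2023) study linear interpolators for treatment effects. Karvonen et al. (2019) study the size of kernel quadrature weights, a question related to our Lemma 4.1. Kobak et al. (2020) observed that added random covariates regularize linear interpolation. To our knowledge, the threshold for averaged gradients is new.

## 3 Large-Data Regime: ETD with Interpolating Surrogates

**Method.** We use the following surrogate classes.

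> **(A2)** $\mathcal G$ is the Sobolev space $H^m(\Omega)$, for a real $m>d/2+1$, with any equivalent Hilbert norm $\|\cdot\|_{\mathcal G}$. Its reproducing kernel is $\mathsf k$.

Matérn kernels of order $m-d/2>1$ are examples. The condition on $m$ gives $\mathcal G\subset C^1(\Omega)$, so these classes are among those allowed by Dong et al. We do not require $g\in\mathcal G$.

**Training.** Let $Z=(\zeta_1,\dots,\zeta_n)$ and $K=(\mathsf k(\zeta_i,\zeta_l))_{i,l}$, which is almost surely invertible. For $\lambda\in[0,1]$ and $y\in\mathbb R^n$, define
$$S_\lambda y=\mathsf k(\cdot,Z)K^{-1}\varphi_\lambda(K/n)\,y .$$
Here $\varphi_0\equiv1$. For $\lambda>0$, $\varphi_\lambda$ is any nondecreasing function with
$$\frac{\kappa}{\kappa+\lambda}\le\varphi_\lambda(\kappa)\le\min\Big\{1,\frac\kappa\lambda\Big\},\qquad 0<\kappa\le\kappa_*:=\sup_\zeta \mathsf k(\zeta,\zeta). \tag{1}$$
Thus $S_0Y$ is the minimum-norm ERM solution. The lower bound in (1) is ridge regression. Running $t$ steps of gradient descent from zero on half the empirical risk, with step $\gamma\le1/\kappa_*$, gives $\varphi_\lambda(\kappa)=1-(1-\gamma\kappa)^t$. This satisfies (1) with $\lambda=1/(\gamma t)$.

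**Inference.** Write $\overline\nabla f(\theta)=n^{-1}\sum_i\nabla_\theta f(\theta,X_i)$. The ETD estimate and its error are
$$\widehat\eta_\lambda=\overline\nabla S_\lambda Y,\qquad \mathcal E_n(\lambda)=\int|\widehat\eta_\lambda-\eta|\,dP_\theta,$$
where $|\cdot|$ is the Euclidean norm. This is the loss used by Dong et al.

**Theoretical Guarantee.** Put $h=n^{-1/d}$ and $b(\lambda)=\max\{h,\lambda^{1/(2m)}\}$. We measure approximation at scale $b$ by
$$\alpha_g(b)=\inf_{f\in\mathcal G}\Big\{b^{-1}\|g-f\|_\infty+\|\nabla(g-f)\|_\infty+b^{m-1}\|f\|_{\mathcal G}\Big\}.$$
For every $g\in C^1$, $\alpha_g(b)\to0$ as $b\to0$ (Lemma A.2). Unless stated otherwise, the constants $c$, $C$ and those in $\lesssim$ depend only on $p,q,m,c_0,C_0$ and the norm equivalence.

**Theorem 3.1.** *Assume (A1), (A2) and $n\ge4^d$.*

*(a) If $d\ge3$ or $\lambda\ge h^{2m}$, then with $b=b(\lambda)$,*
$$\mathbb E\,\mathcal E_n(\lambda)\lesssim\alpha_g(b)+\frac{\sigma}{\sqrt{nb^{p+2}}}+\frac{\|\nabla g\|_\infty}{\sqrt n}.$$

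*(b) For every deterministic sequence $\lambda_n\to0$, including $\lambda_n\equiv0$,*
$$\mathbb P\bigg(\mathcal E_n(\lambda_n)\ge\frac{c\,\sigma}{\sqrt{n\,b(\lambda_n)^{p+2}}}\bigg)\to1.$$

*(c) If $q\ge3$, then for every $\bar\lambda\in[0,1]$,*
$$\mathbb E\sup_{0\le\lambda\le\bar\lambda}\mathcal E_n(\lambda)\lesssim\sup_{b\le b(\bar\lambda)}\alpha_g(b)+\sigma n^{-\frac{q-2}{2d}}+\frac{\|\nabla g\|_\infty}{\sqrt n}.$$

*Consequently, for $\sigma>0$ and deterministic $\lambda_n\to0$,*
$$\mathcal E_n(\lambda_n)\xrightarrow{P}0\quad\Longleftrightarrow\quad q\ge3\ \text{ or }\ n\lambda_n^{(p+2)/(2m)}\to\infty. \tag{2}$$
*In particular, the minimum-norm ERM solution gives a consistent gradient if and only if $q\ge3$.*

The proof is in Appendix A.4. The lower bound holds for each objective, including $g=0$. Part (c) bears on a difficulty raised by Dong et al., that the data give no clear signal for when to stop training. If $q\ge3$ and $t_n\to\infty$, then any choice of an iterate after step $t_n$ is consistent, even a data-dependent one.

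**Corollary 3.2.** *Assume (A1), (A2) and $\sigma>0$. Let $g$ lie in a fixed ball of the Hölder space $C^s(\Omega)$, where $1<s<m$. Constants may now depend on $s$, $\sigma$ and the ball.*

1. *If $q\ge3$ and $s\ge q/2$, then $\mathbb E\,\mathcal E_n(0)\asymp n^{-(q-2)/(2d)}$ as $n\to\infty$.*
2. *For $\lambda=n^{-2m/(2s+p)}$, we have $\mathbb E\,\mathcal E_n(\lambda)\lesssim n^{-(s-1)/\max\{2s+p,\,d\}}$. This is the minimax rate whenever $s\ge q/2$.*
3. *Suppose $2s$ is an integer with $2s\ge q$. Append $2s-q$ independent uniform coordinates to each $X_i$, and use any class satisfying (A2) on the enlarged cube. Then the minimum-norm ERM solution attains the minimax rate $n^{-(s-1)/(2s+p)}$.*

Under the original hypothesis $g\in\mathcal G$, the guarantee also holds at every individual design. For a coordinate $j\le p$, let $a=a^j(\theta)\in\mathbb R^n$ be the weight vector defined by $(\overline\nabla S_0y)_j(\theta)=a\cdot y$. It can be computed from $Z$.

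**Theorem 3.3.** *Assume (A1), (A2), $q\ge3$, $\sigma>0$ and $g\in\mathcal G$. For $n\ge4^d$,*
$$\sup_{\theta\in\Theta}\mathbb E|\widehat\eta_0(\theta)-\eta(\theta)|^2\lesssim(\sigma^2+\|g\|_{\mathcal G}^2)\,n^{-(q-2)/d}.$$
*For each $\theta$ and $j$, the ratio $(\widehat\eta_0(\theta)-\eta(\theta))_j/(\sigma|a^j(\theta)|)$ converges in law to $\mathcal N(0,1)$.*

Both results are proved in Appendix A.5. When $\sigma$ is known, Theorem 3.3 gives confidence intervals that need no bias correction.

## 4 Variance of the Interpolating Estimator

The main step is the following bound.

**Lemma 4.1.** *Assume (A1), (A2), $d\ge3$ and $n\ge4^d$. Then $\mathbb E|a^j(\theta)|^2\lesssim h^{q-2}$ for all $\theta$ and $j$.*

A random sample contains tight clusters, where interpolating noise requires steep functions. It also contains holes, where the fit is unconstrained. Norm equivalence alone gives no pointwise decay estimate that would confine these effects. The proof, in Appendix A.3, rests on three principles.

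- **(I) *Influence.*** We measure the influence of a region by an orthogonal projection that depends only on the data outside it. A cutoff argument bounds the total influence of regions that have sample points nearby.
- **(II) *Holes.*** Inserting a point into a hole does not change the influence of a region containing the hole. This gives a convergent recursion over scales and sample sizes.
- **(III) *Clusters.*** The cost of fitting a cluster depends only on the data inside a region. Given the number of points there, it is independent of the region's influence. Its expectation is finite when $d\ge3$.

## 5 Conclusion

Averaging over three or more random coordinates makes the gradient of a minimum-norm interpolant consistent, and averaging over one or two does not. The results cover Sobolev kernels and design densities bounded above and below. They do not cover finite-width networks. The threshold for convergence uniformly in $\theta$ is not determined here.

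# Supplementary Materials

## A Proofs of Theoretical Results

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal G$, and $\|y\|_n^2=|y|^2/n$. A function inside $S_\lambda$ or $\|\cdot\|_n$ stands for its vector of values on $Z$. The number of sample points in a set $A$ is $N(A)$.

### A.1 Local Sobolev Estimates

For $r\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_r$ be the partition of $\Omega$ into dyadic cubes of side $r$. An *$r$-box* is a box made of such cubes, with at most five along each side. For $Q\in\mathcal Q_r$, let $U_Q$ and $V_Q$ be the $r$-boxes obtained by adding one and two layers of neighbours in $\Omega$. The parent $\widehat Q$ of $Q$ satisfies $V_Q\subset U_{\widehat Q}$.

Fix a smooth $\chi$ equal to $1$ on $[-\frac32,\frac32]^d$ and supported in $[-2,2]^d$. Let $\chi_Q$ be its dilate by $r$, centred at the centre of $Q$. Then $\chi_Q=1$ on $U_Q$ and $\chi_Q=0$ on $\Omega\setminus V_Q$.

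Let $|f|_{m,V}$ be the top-order seminorm of $H^m(V)$, in Slobodeckij form if $m$ is not an integer. For boxes with bounded overlap, $\sum_V|f|_{m,V}^2\lesssim\|f\|^2$. The next lemma collects standard estimates; compare Narcowich et al. (2005).

**Lemma A.1.** *There is an integer $J=J(m,d)$ with the following properties. Cut each dyadic cube into $J^d$ equal subcubes, called its cells.*

*(i) Let $Q\in\mathcal Q_r$ lie in an $r$-box $V$. If each cell of $Q$ contains at least $N>0$ sample points, then*
$$\|f\|_{\infty,V}^2+r^2\|\nabla f\|_{\infty,V}^2\lesssim r^{2m-d}|f|_{m,V}^2+\frac1N\sum_{\zeta_i\in Q}f(\zeta_i)^2 .$$

*(ii) For any functions $f_Q\in\mathcal G$, $Q\in\mathcal Q_r$,*
$$\Big\|\sum_Q\chi_Qf_Q\Big\|^2\lesssim\sum_Q\Big(|f_Q|_{m,V_Q}^2+r^{d-2m}\|f_Q\|_{\infty,V_Q}^2\Big).$$

*Proof.* Rescale to $r=1$. Only finitely many shapes of boxes occur.

(i) The Bramble–Hilbert lemma, valid for fractional orders (Dupont and Scott, 1980), gives a polynomial $\pi$ of degree less than $m$ with $\|f-\pi\|_{H^m(V)}\lesssim|f|_{m,V}$. By Sobolev embedding, the same bound holds in $C^1(V)$. Equivalence of norms on polynomials gives $\|\pi\|_{C^1(V)}\lesssim\|\pi\|_{\infty,Q}$. Hence, for large $J$, $\|\pi\|_{\infty,Q}$ is at most twice the maximum of $|\pi|$ over any set with one point in each cell. Choose in each cell the sample point that minimizes $|f|$.

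(ii) Extend $f_Q$ boundedly from $V_Q$ to $\mathbb R^d$ and multiply by $\chi_Q$. The product has $H^m$ norm $\lesssim|f_Q|_{m,V_Q}+\|f_Q\|_{\infty,V_Q}$. Boundedly many products contribute at any point, or at any pair of points in the Slobodeckij integral. So the squared norm of the sum is at most a constant times the sum of squared norms. Scaling back multiplies the squared norm by at most $r^{d-2m}$. ∎

**Lemma A.2.** *For $1\le s<m$ and $b\le1$, $\alpha_g(b)\le C_s\|g\|_{C^s}b^{s-1}$. For every $g\in C^1$, $\alpha_g(b)\to0$ as $b\to0$.*

*Proof.* Take $\|g\|_{C^s}=1$ and extend $g$ boundedly to $\mathbb R^d$. Let $g_r$ be its convolution at scale $r$ with a smooth compactly supported kernel of integral one, whose moments of orders $1,\dots,\lceil m\rceil$ vanish. Taylor's theorem gives
$$\|g-g_r\|_\infty+r\|\nabla(g-g_r)\|_\infty\lesssim r^s,\qquad\|g_r-g_{2r}\|_{C^l}\lesssim r^{s-l}\quad(l=0,\dots,\lceil m\rceil).$$
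Interpolation gives $\|g_r-g_{2r}\|\lesssim r^{s-m}$. Summing over $r=b,2b,\dots$ up to scale one gives $\|g_b\|\lesssim b^{s-m}$, which proves the first claim.

For a polynomial $\pi$, the case $s=1$ gives $\alpha_g(b)\le C\|g-\pi\|_{C^1}+b^{m-1}\|\pi\|$. Polynomials are dense in $C^1(\Omega)$, which proves the second claim. ∎

### A.2 A Sampling Inequality

Put $[f]_b=b^m\|f\|+\|f\|_n$. To avoid logarithms we adapt the cubes to the local hole size, an idea used by Krieg and Sonnleitner (2024).

**Lemma A.3.** *For each $n\ge1$ there are random variables $\Lambda_\theta$ and $\Lambda$, depending only on $Z$, such that for all $f\in\mathcal G$ and $b\in[h,1]$,*
$$|\overline\nabla f(\theta)|\le\Lambda_\theta\,b^{-1-p/2}[f]_b,\qquad\int_\Theta|\overline\nabla f|\,d\theta\le\Lambda\,b^{-1}[f]_b .$$
*They satisfy $\sup_\theta\mathbb E\Lambda_\theta^2\lesssim1$, $\mathbb E\Lambda^2\lesssim1$, and $\mathbb P(\Lambda\le C)\to1$.*

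*Proof.* Call $Q\in\mathcal Q_r$ *full* if each of its cells contains at least $c_0J^{-d}nr^d/2$ sample points. By Chernoff's bound, $Q$ fails to be full with probability at most $Ce^{-c(r/h)^d}$.

Starting from $\Omega$, split a cube whenever its side is at least $2b$ and all its children are full. Each leaf $Q$ has side $r_Q\ge b$ and is full unless $Q=\Omega$. If $r_Q\ge2b$, it has a child that is not full. For a full leaf, Lemma A.1(i) gives
$$\|\nabla f\|_{\infty,Q}^2\lesssim r_Q^{2m-d-2}\Big(|f|_{m,Q}^2+\frac{b^{-2m}}{n}\sum_{\zeta_i\in Q}f(\zeta_i)^2\Big).$$
For the leaf $\Omega$ we use $\|\nabla f\|_\infty\lesssim\|f\|$. By Cauchy–Schwarz, every finite measure $\mu$ on $\Omega$ satisfies
$$\Big(\int|\nabla f|\,d\mu\Big)^2\lesssim b^{-2m}[f]_b^2\sum_{\text{leaves}}\mu(Q)^2r_Q^{2m-d-2}. \tag{3}$$

Let $\widehat P_X$ be the empirical law of the $X_i$. Let $M$ be the maximum of $\widehat P_X(I)/r^q$ over dyadic cubes $I\subset\mathcal X$ of side $r\ge h$. Since $nr^q\ge n^{p/d}$, Chernoff's bound gives
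$$\mathbb P(M\ge t)\le2n\,2^{-tn^{p/d}}\qquad(t\ge6C_0).$$
Thus $\mathbb EM^4\lesssim1$ and $\mathbb P(M\le6C_0)\to1$.

Among the $r^{-q}$ cubes of $\mathcal Q_r$ that meet $\{\theta\}\times\mathcal X$, let $\gamma_r(\theta)$ be the fraction with a child that is not full. Put
$$\Gamma(\theta)=1+\sum_{\text{dyadic }r\ge h}(r/h)^{2m}\gamma_r(\theta),$$
and let $\bar\gamma_r$ and $\bar\Gamma$ be the integrals over $\theta$. Since $\mathbb E\gamma_r(\theta)^2\le Ce^{-c(r/h)^d}$, Minkowski's inequality bounds the second moments of $\Gamma(\theta)$ and $\bar\Gamma$ by a constant.

For $\mu=\delta_\theta\otimes\widehat P_X$, each leaf meeting the slice has mass at most $Mr_Q^q$. The sum in (3) is then $\lesssim M^2\Gamma(\theta)b^{2m-p-2}$. For $\mu=d\theta\otimes\widehat P_X$, each leaf has mass at most $Mr_Q^d$, and the sum is $\lesssim M^2\bar\Gamma b^{2m-2}$. So we may take $\Lambda_\theta=CM\Gamma(\theta)^{1/2}$ and $\Lambda=CM\bar\Gamma^{1/2}$. The moment bounds follow by Cauchy–Schwarz.

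Moving one sample point changes $\bar\gamma_r$ by at most $2r^d$. The Efron–Stein inequality and the second moment bound give
$$\operatorname{Var}\bar\gamma_r\lesssim\min\{(r/h)^{2d}/n,\ e^{-c(r/h)^d}\}.$$
Bounding the minimum by the geometric mean and summing shows that $\bar\Gamma$ has standard deviation $O(n^{-1/4})$. Hence $\mathbb P(\Lambda\le C)\to1$. ∎

### A.3 Proof of Lemma 4.1

Fix $\theta$ and $j$. Steps 1–3 treat an arbitrary sample size $k$, with expectation $\mathbb E_k$, and a dyadic $r$ with $kr^d\ge1$. Put
$$\Phi(k,r)=k^2r^{2m-p-2}.$$
For $A\subset\Omega$, let $\ell_A\in\mathcal G$ represent the functional $f\mapsto\sum_{i:\zeta_i\in A}\partial_jf(\theta,X_i)$, and put $\ell=\ell_\Omega$. Let $\Pi_A$ be the orthogonal projection onto the functions that vanish on $A$. For $Q\in\mathcal Q_r$, define
$$\Delta_Q=\Pi_{Z\setminus U_Q}-\Pi_{Z\cup U_Q},\qquad D_Q=\|\Delta_Q\ell_{\Omega\setminus U_Q}\|^2,$$
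$$\omega_Q=\sup\{\|\nabla f\|_\infty^2:\ \|f\|\le1,\ f=0\text{ on }Z\setminus U_Q\}.$$
All three depend only on the sample points outside $U_Q$. The operator $\Delta_Q$ is an orthogonal projection, and its range lies in that of $\Delta_{\widehat Q}$. Functions in its range vanish on $Z\setminus U_Q$, so
$$\big|\,\|\Delta_Q\ell\|-D_Q^{1/2}\big|\le N(U_Q)\,\omega_Q^{1/2}. \tag{4}$$

**Step 1: the cost of reusing the sample.** We show that
$$\sum_{Q\in\mathcal Q_r}\mathbb E_k\big[(1+N(U_Q))^2\omega_Q\big]\lesssim\Phi(k,r). \tag{5}$$
Let $t=2m-d-2>0$. Let $R$ be the smallest dyadic scale that is at least $\max\{r,(C_1\log(2k)/k)^{1/d}\}$, or $R=1$ if there is none.

Suppose that $R\le1/4$ and that every cell of every cube in $\mathcal Q_R$ is occupied. Each point of $\Omega$ lies in a row of four consecutive cubes of $\mathcal Q_R$, and one of the four misses $U_Q$. Lemma A.1(i) then gives $\omega_Q\lesssim R^t$. For large $C_1$, occupancy fails with probability $\lesssim k^{-2t/d}\le R^{2t}$. Since $\omega_Q\lesssim1$ always, we get $\mathbb E_k\omega_Q^2\lesssim R^{2t}$. This also holds trivially when $R>1/4$.

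Next, $\mathbb E_k(1+N(U_Q))^4\lesssim(kr^d)^4$. By Cauchy–Schwarz, the left side of (5) is
$$\lesssim k^2r^dR^t=\Phi(k,r)\,r^p(R/r)^t.$$
Either $R=r$, or $r\lesssim(\log(2k)/k)^{1/d}$ and $R/r\lesssim(\log2k)^{1/d}$. In both cases $r^p(R/r)^t\lesssim1$, which proves (5).

**Step 2: cubes with nearby sample points.** Let $r\le1/4$. For each $Q$, fix a cube $Q'\in\mathcal Q_r$ inside $V_Q\setminus U_Q$. Call $Q$ *shielded* if every cell of $Q'$ is occupied. We show that
$$\mathbb E_k\sum_{Q\text{ shielded}}\|\Delta_Q\ell\|^2\lesssim\Phi(k,r). \tag{6}$$
All sums in this step are over shielded cubes. If $Q$ is shielded and $f$ vanishes on $Z\setminus U_Q$, Lemma A.1(i) gives
$$\|f\|_{\infty,V_Q}+r\|\nabla f\|_{\infty,V_Q}\lesssim r^{m-d/2}|f|_{m,V_Q}. \tag{7}$$
Put $u=\Pi_Z\ell$ and $f_Q=(\Pi_{Z\setminus U_Q}-\Pi_Z)\ell$. Then
$$\|\Delta_Q\ell\|^2=\|f_Q\|^2+\|u-\Pi_{Z\cup U_Q}u\|^2 .$$

The function $(1-\chi_Q)u$ vanishes on $Z\cup U_Q$. So the second term is at most $\|\chi_Qu\|^2$, which is $\lesssim|u|_{m,V_Q}^2$ by (7) and Lemma A.1(ii). These terms sum to $O(\|u\|^2)$.

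For the first term, note that $f_Q\perp u$. Also $(1-\chi_Q)f_Q$ vanishes on $Z$, so it is orthogonal to $\ell-u$. Hence
$$\|f_Q\|^2=\langle\ell-u,f_Q\rangle=\langle\ell,\chi_Qf_Q\rangle-\langle u,\chi_Qf_Q\rangle .$$
Let $\mu=\sum_i\delta_{(\theta,X_i)}$. By (7) and Lemma A.1(ii),
$$|\langle\ell,\chi_Qf_Q\rangle|\lesssim\mu(V_Q)\,r^{m-d/2-1}\|f_Q\|,\qquad\Big\|\sum\chi_Qf_Q\Big\|^2\lesssim\sum\|f_Q\|^2 .$$
Summing the identity and applying Cauchy–Schwarz gives
$$\sum\|f_Q\|^2\lesssim r^{2m-d-2}\sum\mu(V_Q)^2+\|u\|^2 .$$
Only $O(r^{-q})$ boxes $V_Q$ meet $\{\theta\}\times\mathcal X$, and each has $\mathbb E_k\mu(V_Q)^2\lesssim(kr^q)^2$. So the first term has expectation $\lesssim\Phi(k,r)$. Lemma A.3, with sample size $k$ and $b=r$, applied to functions vanishing on $Z$, gives $\|u\|\le k\Lambda_\theta r^{m-1-p/2}$. This proves (6).

**Step 3: holes.** Let $A$ be a cell of $Q'$. Since $A\subset U_{\widehat Q}$, adding a sample point in $A$ leaves $D_{\widehat Q}$ unchanged. Therefore
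$$\mathbb E_{k+1}D_{\widehat Q}\ \ge\ \mathbb E_{k+1}\big[D_{\widehat Q}\mathbf 1_{N(A)=1}\big]=(k+1)P(A)\,\mathbb E_k\big[D_{\widehat Q}\mathbf 1_{N(A)=0}\big].$$
Summing over the $J^d$ cells of $Q'$ gives
$$\mathbb E_k\big[D_{\widehat Q}\mathbf 1_{Q\text{ not shielded}}\big]\lesssim\frac{1}{kr^d}\,\mathbb E_{k+1}D_{\widehat Q}. \tag{8}$$

Define $\Sigma(k,r)=\Phi(k,r)^{-1}\sum_{Q\in\mathcal Q_r}\mathbb E_kD_Q$. By (4),
$$D_Q\le2\|\Delta_Q\ell\|^2+2N(U_Q)^2\omega_Q.$$
For cubes that are not shielded, we further use
$$\|\Delta_Q\ell\|^2\le\|\Delta_{\widehat Q}\ell\|^2\le2D_{\widehat Q}+2N(U_{\widehat Q})^2\omega_{\widehat Q}.$$
Combine (6), (8), and (5) at scales $r$ and $2r$. Since $\Phi(k+1,2r)\lesssim\Phi(k,r)$, we obtain
$$\Sigma(k,r)\le C+\frac{C}{kr^d}\,\Sigma(k+1,2r)\qquad(r\le1/4).$$
For $r\ge1/2$ we have $\Sigma(k,r)\le C$, because $\|\ell_A\|\lesssim k$ for every $A$. Iterating, and using $(k+i)(2^ir)^d\ge2^{id}$, gives
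$$\Sigma(k,r)\le C\sum_{i\ge0}C^i2^{-di(i-1)/2}\lesssim1. \tag{9}$$

**Step 4: clusters.** Return to sample size $n$, and take the dyadic $r\in[h,2h)$. For $\zeta_i\in Q\in\mathcal Q_r$, put
$$\pi_i(\zeta)=\prod_{l}\frac{(\zeta-\zeta_l)\cdot(\zeta_i-\zeta_l)}{|\zeta_i-\zeta_l|^2},\qquad w_i=C_2^{N(V_Q)}\prod_{l}\frac{r}{|\zeta_i-\zeta_l|},$$
where both products run over $l\ne i$ with $\zeta_l\in V_Q$. For a large constant $C_2$, Leibniz's rule gives
$$|\pi_i|_{m,V_Q}^2+r^{d-2m}\|\pi_i\|_{\infty,V_Q}^2\le r^{d-2m}w_i^2.$$
The function $\chi_Q\pi_i$ equals $1$ at $\zeta_i$ and $0$ at all other sample points. Let $L_i$ be the function of minimum norm with these values, and put $W_Q=(\sum_{\zeta_i\in Q}w_i)^2$. Minimality and Lemma A.1(ii) give
$$\sum_{\zeta_i\in Q}\|L_i\|^2\lesssim r^{d-2m}W_Q,\qquad\|S_0y\|^2\lesssim r^{d-2m}\|y\|_\infty^2\sum_QW_Q. \tag{10}$$

Given $N(U_{\widehat Q})=N$, the points in $U_{\widehat Q}$ are iid with density $O(r^{-d})$. The function $|\zeta|^{-2}$ is locally integrable because $d\ge3$. Conditioning on $\zeta_i$ and integrating the factors of $w_i^2$ one at a time therefore gives
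$$\mathbb E[W_Q\mid N(U_{\widehat Q})=N]\le C^N. \tag{11}$$
Since $nP(U_{\widehat Q})\lesssim1$, it follows that $\mathbb EW_Q\lesssim1$. For later use, (10) then provides a random variable $\Xi$ with
$$\|S_0y\|\le\Xi\,h^{-m}\|y\|_\infty\ \text{ for all }y,\qquad\mathbb E\,\Xi^2\lesssim1. \tag{12}$$

**Step 5: decoupling.** Let $\zeta_i\in Q$. The function $L_i$ vanishes on $Z\setminus U_{\widehat Q}$ and is orthogonal to all functions vanishing on $Z$. So it lies in the range of $\Delta_{\widehat Q}$, and
$$na_i=\langle\ell,L_i\rangle=\langle\Delta_{\widehat Q}\ell,L_i\rangle.$$
Put $F_Q=D_{\widehat Q}+\omega_{\widehat Q}$. By (4) and (10),
$$n^2|a|^2\lesssim r^{d-2m}\sum_Q(1+N(U_{\widehat Q}))^2\,W_QF_Q .$$
Here $W_Q$ depends only on the points inside $U_{\widehat Q}$, and $F_Q$ only on those outside. By (11), the expectation of the term indexed by $Q$ is
$$\sum_{N=0}^n\binom nNP(U_{\widehat Q})^N(1+N)^2\,\mathbb E[W_Q\mid N(U_{\widehat Q})=N]\;\mathbb E_{n-N}\big[F_Q\mathbf 1_{N(U_{\widehat Q})=0}\big]\ \le\ \sum_{N=0}^n\frac{C^N}{N!}\,\mathbb E_{n-N}F_Q .$$
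For $N\le n/2$ we have $(n-N)(2r)^d\ge1$, so (5) and (9) give $\sum_Q\mathbb E_{n-N}F_Q\lesssim\Phi(n,r)$. For $N>n/2$ we use $\sum_QF_Q\lesssim n^3$, and note that $\sum_{N>n/2}C^N/N!$ decays faster than any power of $n$. Hence
$$\mathbb E|a|^2\lesssim n^{-2}r^{d-2m}\Phi(n,r)=r^{q-2}\lesssim h^{q-2}.\qquad∎$$

### A.4 Proof of Theorem 3.1

Let $\kappa_1\ge\dots\ge\kappa_n>0$ be the eigenvalues of $K/n$, with orthonormal eigenvectors $v_l$. The values of $S_\lambda y$ on $Z$ are $\varphi_\lambda(K/n)y$, and
$$\|S_\lambda y\|^2=\sum_l\frac{\varphi_\lambda(\kappa_l)^2(v_l\cdot y)^2}{n\kappa_l}.$$
By (1), $\varphi_\lambda(\kappa)^2\le\min\{1,\kappa/\lambda\}$ and $\kappa(1-\varphi_\lambda(\kappa))^2\le\lambda$. For $f\in\mathcal G$, $S_0f$ is the orthogonal projection of $f$ onto the span of the $\mathsf k(\cdot,\zeta_i)$. Writing $b=b(\lambda)$, we obtain
$$[S_\lambda f-f]_b\le2b^m\|f\|\qquad(f\in\mathcal G), \tag{13}$$
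$$[S_\lambda y]_b\le\begin{cases}2\|y\|_n,&\lambda\ge h^{2m},\\ (1+\Xi)\|y\|_\infty,&\lambda<h^{2m},\ d\ge3.\end{cases} \tag{14}$$
The last case uses $\|S_\lambda y\|\le\|S_0y\|$ and (12). Decompose
$$\widehat\eta_\lambda-\eta=(\overline\nabla g-\eta)+\overline\nabla(S_\lambda g-g)+\overline\nabla S_\lambda\epsilon. \tag{15}$$

**Part (a).** The first term of (15) is a centred iid average. Its second moment is at most $\|\nabla g\|_\infty^2/n$ at each $\theta$.

For the second term we compare with a smooth approximant, as in Narcowich et al. (2006). Write $g=f+e$ with $f\in\mathcal G$, so that $S_\lambda g-g=(S_\lambda f-f)+S_\lambda e-e$. Apply Lemma A.3, (13) and (14), and take the infimum over $f$:
$$\int|\overline\nabla(S_\lambda g-g)|\,d\theta\le\big(1+\Lambda(2+\Xi)\big)\,\alpha_g(b). \tag{16}$$
Here $\Xi$ may be omitted when $\lambda\ge h^{2m}$. The random factor has bounded expectation and does not depend on $\lambda$.

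For the third term, write $(\overline\nabla S_\lambda y)_j(\theta)=a_\lambda\cdot y$. If $\lambda\ge h^{2m}$, Lemma A.3 and (14) give $|a_\lambda|\le2\Lambda_\theta(nb^{p+2})^{-1/2}$. Otherwise $b=h$ and $|a_\lambda|=|\varphi_\lambda(K/n)a|\le|a|$, so Lemma 4.1 applies, with $h^{q-2}=(nh^{p+2})^{-1}$. In both cases,
$$\mathbb E|\overline\nabla S_\lambda\epsilon(\theta)|^2\lesssim\frac{\sigma^2}{nb^{p+2}}. \tag{17}$$
Integrating against $P_\theta$, whose density is at most $C_0$, proves (a).

**Part (b).** We may assume $\sigma>0$. The plan is to show that ETD reproduces many bumps at a scale comparable to $b$, and must therefore transmit noise in many directions.

Write $\lambda=\lambda_n$. Let $R\ge1$ be a constant chosen below. For large $n$, pick $r\in[Rb,2Rb]$ with $1/r$ an integer, and cut $\Theta$ into $B=r^{-p}$ equal cubes. Note that $B\to\infty$.

Fix $\psi\in C_c^\infty((0,1)^p)$ with $\int(\partial_1\psi)^2=1$. Let $\psi_l$ be its translate and dilate onto the $l$-th cube, regarded as a function on $\Omega$. For $v\in\mathbb R^B$, put $\Psi v=\sum_lv_l\psi_l$. Disjointness of the supports and interpolation between integer orders give $\|\Psi v\|\lesssim r^{p/2-m}|v|$.

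For a vector field $F$ on $\Theta$, define $TF\in\mathbb R^B$ by $(TF)_l=r^{2-p}\int F_1\,\partial_1\psi_l\,d\theta$. With $|\cdot|_1$ denoting the $\ell^1$ norm,
$$T\overline\nabla\Psi=I,\qquad|TF|_1\lesssim r^{1-p}\int|F|\,d\theta. \tag{18}$$

With probability tending to one, $\Lambda\le C$ and each of the $B$ cubes contains at most $6C_0nr^p$ of the $\theta_i$. The latter follows from Chernoff's bound, since $nr^p\ge n^{q/d}$. Fix such a $Z$, and put $E=T\overline\nabla S_\lambda\Psi-I$. Lemma A.3, (13) and (18) give
$$|Ev|_1\lesssim r^{1-p}b^{m-1}r^{p/2-m}|v|\le R^{1-m}\sqrt B\,|v|.$$
Choose $R$ so large that $|Ev|_1\le\sqrt B|v|/4$. By duality, $|E^\top w|^2\le B/16$ for every sign vector $w$. Averaging over $w$ bounds the squared Frobenius norm of $E$ by $B/16$. So at most $B/4$ singular values of $E$ exceed $1/2$, and $|(I+E)v|\ge|v|/2$ on a subspace of dimension $B'=\lceil B/2\rceil$.

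The vector of values of $\Psi v$ on $Z$ has length $\lesssim(nr^p)^{1/2}|v|$. Hence the $B\times n$ matrix $H=T\overline\nabla S_\lambda$ has $B'$ singular values that are at least $\tau=c(nr^p)^{-1/2}$.

Given $Z$, the vector $T(\widehat\eta_\lambda-\eta)$ equals $H\epsilon$ plus a constant. Its projection on the corresponding $B'$ left singular vectors has density at most $(2\pi\sigma^2\tau^2)^{-B'/2}$. The unit ball of $\mathbb R^{B'}$ has volume at most $(2\pi e/B')^{B'/2}$. So for $\delta\le1/3$, the vector lies in any given Euclidean ball of radius $\delta\sigma\tau\sqrt B$ with probability at most $(3\delta)^{B/2}$.

Rounding coordinates toward zero to multiples of $\delta\sigma\tau$ covers the $\ell^1$ ball of radius $\delta\sigma\tau B$ by at most $2^B\binom{2B}{B}\le8^B$ such balls. Taking $\delta=1/400$, we get
$$\mathbb P\big(|T(\widehat\eta_\lambda-\eta)|_1\le\delta\sigma\tau B\ \big|\ Z\big)\le(192\delta)^{B/2}\to0 .$$
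Outside this event, (18) and the lower density bound give
$$\mathcal E_n(\lambda)\gtrsim r^{p-1}\sigma\tau B\gtrsim\sigma(nb^{p+2})^{-1/2}.$$

**Part (c).** The bound (16) holds for all $\lambda$ at once, so only the noise remains. Given $Z$, the coordinates $\xi_l$ of $\epsilon$ in the eigenbasis $(v_l)$ are independent and symmetric, and
$$\overline\nabla S_\lambda\epsilon=\sum_l\varphi_\lambda(\kappa_l)\,\xi_l\,\overline\nabla S_0v_l .$$
The coefficients $\varphi_\lambda(\kappa_l)$ lie in $[0,1]$ and are nonincreasing in $l$. Summation by parts gives, for every $\lambda$,
$$\|\overline\nabla S_\lambda\epsilon\|_{L^1(P_\theta)}\le\max_{k\le n}\Big\|\sum_{l\le k}\xi_l\overline\nabla S_0v_l\Big\|_{L^1(P_\theta)} .$$
For independent symmetric vectors in a Banach space, Lévy's inequality bounds the expected maximal norm of the partial sums by twice the expected norm of the full sum (Ledoux and Talagrand, 1991, Proposition 2.3). The full sum is $\overline\nabla S_0\epsilon$, so (17) proves (c).

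**The equivalence (2).** We have
$$nb(\lambda)^{p+2}=\max\{n^{(q-2)/d},\ n\lambda^{(p+2)/(2m)}\}.$$
By (b), consistency requires this quantity to diverge. By (a) and Lemma A.2, divergence suffices. When $d=2$, divergence forces $\lambda_n\ge h^{2m}$ eventually, so (a) applies in that case too. ∎

### A.5 Proofs of Corollary 3.2 and Theorem 3.3

*Proof of Corollary 3.2.* Insert $\alpha_g(b)\lesssim b^{s-1}$ into Theorem 3.1(a). Taking $b=h$ gives the upper bound in item 1, and Theorem 3.1(b) gives the lower bound. Taking $b=\max\{h,n^{-1/(2s+p)}\}$ gives the bound in item 2.

Appending independent uniform coordinates preserves (A1), $\eta$ and the smoothness of $g$. Item 1 with $q=2s\ge3$ then gives the bound in item 3.

For optimality, take $P$ uniform and $g$ independent of $x$. The problem becomes Gaussian regression on $[0,1]^p$. There, no estimator of a first derivative has worst-case $L^1$ error over a $C^s$ ball of smaller order than $n^{-(s-1)/(2s+p)}$ (Stone, 1982). ∎

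*Proof of Theorem 3.3.* By Lemma A.3 and (13),
$$|\overline\nabla(S_0g-g)(\theta)|\le2\Lambda_\theta h^{m-d/2}\,h^{q/2-1}\|g\|. \tag{19}$$
The first term of (15) has root mean square $\lesssim\|g\|n^{-1/2}=\|g\|h^{1+p/2}h^{q/2-1}$. Together with (17), these prove the risk bound.

For the limit law, put $r=h\log n$ and $f(\theta',x)=\psi((\theta'-\theta)/r)$, where now $\psi\in C_c^\infty(\mathbb R^p)$ satisfies $\partial_j\psi(0)=1$. Then $\|f\|\lesssim r^{p/2-m}$ and $(\overline\nabla f)_j(\theta)=1/r$. Lemma A.3 and (13) give
$$|r\,a\cdot f(Z)-1|\lesssim\Lambda_\theta(\log n)^{-(m-1-p/2)}\xrightarrow{P}0 .$$
Since $|f(Z)|^2=O_P(nr^p)$, Cauchy–Schwarz gives
$$1/|a|=O_P\big(h^{1-q/2}(\log n)^{1+p/2}\big).$$
By (19) and the bound after it, the first two terms of (15) are therefore $o_P(|a|)$. Given $Z$, the $j$-th coordinate of the third term is exactly $\mathcal N(0,\sigma^2|a|^2)$. ∎
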